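# Worst-Case Limits of Data-Efficient Contrastive Learning: What Expected Augmentation Distances Can and Cannot Select

Claude

*Autonomous unpublished manuscript*

## Abstract

Joshi & Mirzasoleiman (2023) select training subsets for contrastive learning from the expected distances between augmented views. We determine how much any rule of this kind can achieve in the worst case. We use their InfoNCE loss (one negative, unit temperature, normalized encoders), and judge an unweighted subset by the largest excess full-data loss it can cause in any architecture.

Consider datasets with at most $N$ views, at mutual distances in $[1/L,1]$, and augmentation complexity at most $\kappa$, where $\kappa\ge5$ and $N/\kappa$ exceeds a constant. Random subsets of size $r\ge\kappa$ have worst-case excess loss $\Theta(\sqrt{\kappa/r})$. We prove that selection improves this order only beyond a threshold $r_0$, after which the optimal excess loss is of order $\sqrt{\kappa r_0}/r$. For unrestricted selection, $r_0=\kappa N$. For rules that see only expected augmentation distances, $r_0=N\min\{N,\sqrt{\kappa NL}\}$, and our bounds on the loss match within a factor $O((\log N)^{1/8})$. Thus distances suffice to beat random sampling, but relying on them can cost polynomially more examples than necessary.

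## 1. Introduction

Contrastive learning consumes large unlabeled datasets, and much of this data may be redundant. Joshi & Mirzasoleiman (2023) proposed to locate the redundancy through the *expected augmentation distance* $d_{i,j}$, the mean distance between a view of example $i$ and a view of example $j$. They bounded the alignment and class-center errors of a subset in terms of these distances, for every Lipschitz encoder. Their method, SAS, removes 20–40% of several image datasets at no cost in accuracy.

It is unclear how far this approach can be taken. Their bound on the center error is proportional to an average of the $d_{i,j}$. Since $d_{i,j}\ge d_{i,i}/2$, it stays positive even when nothing is discarded. A better analysis, or a better rule using the same distances, might do much more. It is also possible that the distances omit information that good selection needs.

In this work, we show that both are true, and we quantify each. We call the largest excess InfoNCE loss that a subset can cause, over all architectures, its *regret*. Let $M=\min\{N,\sqrt{\kappa NL}\}$. For the datasets described in the abstract and defined in Section 3, the worst-case costs are as follows.

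| Selection rule | Beats random beyond | Examples needed for small regret $\varepsilon$ |
|---|---|---|
| Uniformly random | – | $\kappa/\varepsilon^2$ |
| Best rule that sees only $(d_{i,j})$ | $r\approx MN$ | $\min\{\kappa/\varepsilon^2,\ \sqrt{\kappa MN}/\varepsilon\}$ |
| Best unrestricted rule | $r\approx\kappa N$ | $\min\{\kappa/\varepsilon^2,\ \kappa\sqrt N/\varepsilon\}$ |

The sizes are tight up to constants, apart from a factor $(\log N)^{1/8}$ in the middle row. That row is our main result. Its lower bound comes from datasets that have *identical* distance matrices but require different statistics to be balanced. Its upper bound comes from a new rule that uses the spectrum of the distance matrix to narrow down which statistics can matter.

At $r\approx MN$, no distance-based rule improves on the worst-case rate of random sampling. An unrestricted rule attains the same regret with fewer examples, by a factor of order at least $(N/\kappa)^{1/4}$. Class centers are easier to preserve: distances improve on the rate $\sqrt{\kappa/r}$ as soon as $r\gg N$.

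These are worst-case statements about the loss, for finitely many views. They do not contradict gains in accuracy on particular datasets.

## 2. Related Work

**Data Selection for Contrastive Learning.** The closest work is Joshi & Mirzasoleiman (2023), which builds on the generalization theory of Huang et al. (2021). Zhang et al. (2025) explain, in a similarity-graph model, why removing difficult examples can help. Zhai et al. (2024) introduced augmentation complexity and proved $r^{-1/2}$ rates for randomly sampled pretraining data. Our $\kappa$ is the square of theirs. We know of no earlier lower bound for the class of distance-based rules.

**Limits of Subset Selection.** Hanneke et al. (2025) find optimal subset sizes for several supervised learners. Inane et al. (2026) bound the validation data needed to find a good subset. The alignment loss is a sum of positive semidefinite forms, so $O(N/\varepsilon^2)$ weighted examples preserve it (de Carli Silva et al., 2016). When examples are graph edges, lower bounds of this order are known for preserving cuts (Andoni et al., 2016; Carlson et al., 2019). Like those arguments, ours tests random data with two-valued functions. Here the dependence on $\kappa$ and the restriction to distances are new.

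**Discrepancy and Thinning.** Repeated halving with the Gram–Schmidt walk (Bansal et al., 2018) is an established way to thin a dataset (Carrell et al., 2025). Our unrestricted upper bound is the covariance coreset bound of Karnin & Liberty (2019), combined with Grothendieck's inequality. Our distance-based rule also uses the energy embedding (Székely & Rizzo, 2013), an eigenvalue estimate in the manner of Ball (1992), and the optimal-design argument of Kiefer & Wolfowitz (1960).

## 3. Problem Formulation

A dataset has examples $V=\{1,\dots,n\}$. Example $i$ has an augmentation distribution $a_i$ on a finite set $\mathcal X$ of views, which lies in a Euclidean space of any dimension. For nonempty $S\subseteq V$, let $\mathbb E_{i\in S}$ be the uniform average, $\mu_S=\mathbb E_{i\in S}\,a_i$, and $\mu=\mu_V$. Views with $\mu(x)=0$ are dropped.

An *encoder* maps $\mathcal X$ to a unit sphere of any dimension. As in Eq. (1) of Joshi & Mirzasoleiman (2023), its loss on $S$ is

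$$
\mathcal L_S(f)=\mathbb E_{i,j\in S}\ \mathbb E_{x_1,x_2\sim a_i,\ x^-\sim a_j}\log\Big(1+e^{f(x_1)^\top f(x^-)-f(x_1)^\top f(x_2)}\Big),
$$

where all draws are independent.

**Definition 3.1 (Regret).** The regret of $S$ is

$$
\operatorname{reg}(S)=\sup\{\mathcal L_V(f')-\mathcal L_V(f):\ \mathcal L_S(f')\le\mathcal L_S(f)\}.
$$

An *architecture* is any set of encoders. The regret is the best bound, valid for all architectures, on the excess full-data loss of every minimizer of $\mathcal L_S$. It satisfies $\operatorname{reg}(S)\le2\sup_f|\mathcal L_S(f)-\mathcal L_V(f)|$. We bound the regret from below and this supremum from above, so our rates hold for both.

**Definition 3.2 (Datasets).** The class $\mathcal D(\kappa,N,L)$ consists of the datasets, of any size $n$, with

$$
|\mathcal X|\le N,\qquad \frac1L\le\|x-x'\|\le1\ \ (x\ne x'),\qquad \max_i\sum_x\frac{a_i(x)^2}{\mu(x)}\le\kappa .
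$$

On these datasets every encoder is $2L$-Lipschitz. If $\mu$ is uniform and each example is uniform on a $1/\kappa$ fraction of the views, the last condition holds with equality.

**Definition 3.3 (Rules).** A *rule* returns a possibly random nonempty subset of at most $r$ examples. It may know $\kappa,N,L$ and use unlimited computation. It is *distance-based* if it sees the dataset only through

$$
d_{i,j}=\mathbb E_{x\sim a_i,\,x'\sim a_j}\|x-x'\|,\qquad i,j\in V.
$$

Throughout, we assume

$$
\kappa\ge5,\qquad N\ge C_0\kappa,\qquad L\ge1,\qquad r\ge\kappa, \tag{1}
$$

where $C_0$ is a large absolute constant. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write

$$
M=\min\{N,\sqrt{\kappa NL}\},\qquad \varepsilon(r,r_0)=\min\Big\{\sqrt{\kappa/r},\ \sqrt{\kappa r_0}/r\Big\}.
$$

Our goal is to find the smallest worst-case expected regret of each kind of rule.

## 4. The Best Subsets That Distances Can Find

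We first identify a statistic that controls the loss. We then hide part of it from the distances, and finally show that essentially no more can be hidden.

### 4.1. Subsets that Preserve the Loss

For $y:\mathcal X\to[-1,1]$, let $u_i(y)=\mathbb E_{x\sim a_i}y(x)$, and define

$$
\Delta(S)=\sup_{y,y'}\big|\mathbb E_{i\in S}\,u_i(y)u_i(y')-\mathbb E_{i\in V}\,u_i(y)u_i(y')\big|.
$$

**Proposition 4.1.** *Every subset satisfies $\sup_f|\mathcal L_S(f)-\mathcal L_V(f)|\lesssim\Delta(S)$. On $\mathcal D(\kappa,N,L)$, a uniformly random subset of size $\min\{r,n\}$ has $\mathbb E\Delta(S)\lesssim\sqrt{\kappa/r}$, and some rule has $\mathbb E\Delta(S)\lesssim\kappa\sqrt N/r$.*

The proof is in Appendix B. The last rule uses only the similarities $\sum_xa_i(x)a_j(x)/\mu(x)$. These are also pairwise, but they divide the overlap at each view by the frequency of that view.

### 4.2. Hiding a Feature from the Distances

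A feature that augmentation reveals often has a large effect on the loss. If it is spread over many views, however, it has a small effect on the distances. It can therefore be made to look exactly like a rarely revealed feature that occupies few views.

Set $q=\lfloor\kappa/5\rfloor$, $m=\lfloor N/(20q)\rfloor$ and $H_*=\lfloor\min\{m,\sqrt{mL}\}\rfloor$. Choose integers $1\le p\le q$, $1\le H\le H_*$ and $T\ge6$, and a power of two $\ell>H$. Put $\theta=1/T$. Let $w_1,\dots,w_H\in\{\pm1\}^\ell$ be orthogonal vectors, each with coordinate sum zero, such as nonconstant Walsh vectors.

**Views.** The views are grouped into four kinds of *cells*:

- *heavy* cells $(0,k)$, for $k\in[p]$;
- *light* cells $(h,k)$, for $h\in[H]$ and $k\in[p]$;
- *fine* cells $[b,v]$, for $b\in[q]$ and $v\in[m]$;
- two *control* cells $\omega_1,\omega_2$.

Cell $z$ contains the views $(z,\sigma,\iota)$, with sign $\sigma\in\{\pm1\}$ and copy number $\iota\in[2R_z]$. Heavy cells have $R_z=\min\{m,H^2\}$ and $\delta_z=R_z/H^2$. All other cells have $R_z=\delta_z=1$. Using orthonormal vectors, place a view $x$ of cell $z$ at

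$$
\sqrt{(1-\delta_z^2)/2}\;e_z+(\delta_z/\sqrt2)\,e_x .
$$

Distinct views are then at distance $\delta_z$ within cell $z$, and at distance $1$ otherwise.

**Examples.** An example is specified by a mass $\rho_i(z)$ and a bias $\xi_i(z)\in[-1,1]$ for each cell. To generate a view, it draws a cell from $\rho_i$, a sign with mean $\xi_i(z)$, and a uniform copy number.

For each $j\in[H]$ we define a dataset $D_j$. It has $n_A=pq\ell$ *active* examples $i=(k,b,t)\in[p]\times[q]\times[\ell]$, as follows.

| Cell | Mass | Bias |
|---|---|---|
| $(0,k)$ | $1/4$ | $w_j(t)$ |
| $(h,k)$, $h\in[H]$ | $1/(4H)$ | $w_h(t)$ if $h\ne j$, and $0$ if $h=j$ |
| $[b,v]$, $v\in[m]$ | $1/(4m)$ | $\xi_{i,v}\in\{\pm1\}$ |
| $\omega_1$ and $\omega_2$ | $1/8$ each | $1$ |

The *fine signs* $\xi_{i,v}$ are the same for all $j$ and will be chosen at random.

There are also $(T-1)n_A$ identical *passive* examples, so $n=Tn_A$. Their mass vector is the average mass vector of the active examples. Their bias is $1$ on $\omega_1$, $-2\theta/(1-2\theta)$ on $\omega_2$, and $0$ elsewhere.

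**Lemma 4.2.** *For any fine signs, $D_1,\dots,D_H$ lie in $\mathcal D(\kappa,N,L)$ and have the same matrix $(d_{i,i'})$.*

*Proof.* There are at most $4pm+4pH+4qm+8\le20qm\le N$ views. Since $H^2\le mL$, every $\delta_z$ lies in $[1/L,1]$. If $a_\circ$ is the passive distribution, then $a_i\le4q\,a_\circ$ and $\mu\ge\frac56a_\circ$. Hence $a_i\le\kappa\mu$, which gives the complexity bound.

Two draws that land in cell $z$ coincide with probability $(1+\xi_i(z)\xi_{i'}(z))/(4R_z)$. Therefore

$$
d_{i,i'}=1-\sum_z\rho_i(z)\rho_{i'}(z)\Big[1-\delta_z+\frac{\delta_z}{4R_z}\big(1+\xi_i(z)\xi_{i'}(z)\big)\Big].
$$

Only the bias products in heavy and light cells can depend on $j$. They contribute only when $i$ and $i'$ are active and have the same $k$. In that case the coefficient $\rho_i(z)\rho_{i'}(z)\delta_z/(4R_z)$ equals $1/(64H^2)$ in both kinds of cell. The total contribution to the sum is $\sum_{h=1}^Hw_h(t)w_h(t')/(64H^2)$ for every $j$. ∎

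### 4.3. Lower Bounds on the Regret

A good subset of $D_j$ must preserve the correlations between heavy and fine cells, and there are up to order $\kappa N$ of them. A rule that cannot see $j$ must preserve them for all $H$ candidates, which gives up to order $MN$ correlations.

**Theorem 4.3.** *Assume (1).*

*(a) Some dataset in $\mathcal D(\kappa,N,L)$ has $\operatorname{reg}(S)\gtrsim\varepsilon(r,\kappa N)$ for every subset with $1\le|S|\le r$.*

*(b) There are datasets $D_1,\dots,D_H\in\mathcal D(\kappa,N,L)$ with a common distance matrix such that every subset with $1\le|S|\le r$ satisfies*

$$
\frac1H\sum_{j=1}^H\operatorname{reg}_{D_j}(S)\gtrsim\varepsilon(r,MN).
$$

*(c) On some dataset in $\mathcal D(\kappa,N,L)$, a uniformly random subset of size $r$ has expected regret $\gtrsim\sqrt{\kappa/r}$.*

In Theorem 4.3, the architecture that exposes a subset may depend on that subset. One architecture suffices if we give up a factor $\kappa$ in the threshold.

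**Theorem 4.4.** *Assume (1) and $r\le cMN/\kappa$, for a small absolute constant $c$. There is an architecture $\mathcal F$ with the following property. Fix any map from $(S,(a_i)_{i\in S})$ to an encoder $f^S\in\mathcal F$, such as InfoNCE minimization with a fixed tie-breaking rule. Then there are datasets in $\mathcal D(\kappa,N,L)$ with a common distance matrix such that, for every $S$ with $1\le|S|\le r$, the average over these datasets of $\mathcal L_V(f^S)-\min_{\mathcal F}\mathcal L_V$ is $\gtrsim\sqrt{\kappa/r}$.*

Both proofs are in Appendix A.

**Remark.** For $L=1$, all distinct views are equidistant. Then $d_{i,j}$ determines $\mathbb E\,\phi(\|x-x'\|)$ for every function $\phi$. Replacing the distance by any radial kernel therefore does not remove the threshold $\kappa^{1/2}N^{3/2}$. A proxy model trained on the dataset, as in the practical version of SAS, can carry more information. Such rules are covered by part (a).

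### 4.4. Finding the Subset from Distances

On vectors $z\in\mathbb R^{\mathcal X}$ with coordinate sum zero, the form

$$
\langle z,z'\rangle_E=-\sum_{x,x'}z(x)z'(x')\|x-x'\|
$$

is an inner product. Let $\bar d_i$ be the row means of the distance matrix and $\bar d$ its overall mean. The vectors $\psi_i=a_i-\mu$ have Gram matrix $\bar d_i+\bar d_j-\bar d-d_{i,j}$. A distance-based rule thus knows them up to isometry.

> **Algorithm 1: Spectral halving from expected augmentation distances**
>
> 1. Recover the $\psi_i$ from their Gram matrix. Let $\mathcal U$ be their span. If $\mathcal U=\{0\}$, return any one example.
> 2. For a probability vector $\pi$, let $\Sigma_\pi=\sum_i\pi_i\,\psi_i\otimes\psi_i$ on $\mathcal U$. Choose $\pi$ to maximize
> $$2\log\operatorname{tr}\Sigma_\pi^{1/2}+\frac{\log\det\Sigma_\pi}{\dim\mathcal U}.$$
> 3. Set $\alpha_i=\Sigma_\pi^{-1/4}\psi_i$ and $\beta_i=\Sigma_\pi^{-1/2}\psi_i$.
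> 4. Scale each of the families $(\beta_i)$, $(\alpha_i\otimes\beta_i)$, $(\beta_i\otimes\beta_i)$ to have maximum norm $1/\sqrt3$, and concatenate them.
> 5. Halve the resulting vectors with the Gram–Schmidt walk (Lemma B.1) until at most $r$ remain.

Directions with small eigenvalues can carry only a small part of any encoder. The family $\alpha_i\otimes\beta_i$ spends correspondingly less effort on balancing products of two such directions.

**Theorem 4.5.** *On every dataset in $\mathcal D(\kappa,N,L)$, Algorithm 1 returns a subset with*

$$
\mathbb E\,\Delta(S)\lesssim(\log N)^{1/8}\,\frac{\sqrt{\kappa MN}}r,\qquad \mathbb E\|\mu_S-\mu\|_1\lesssim\frac{\sqrt{\kappa N}}r .
$$

The proof is in Appendix B.

**Remark.** The quantity $\|\mu_S-\mu\|_1$ bounds the shift of the mean representation of every encoder. When $V$ is a latent class, this shift is the class-center error of Joshi & Mirzasoleiman (2023). The same quantity controls every bounded supervised loss whose label is a function of the view. For $r\ge\kappa N$, the second bound is smaller than the lower bound of Theorem 4.3(a) by a factor of order $\sqrt\kappa$. In this sense, selection is harder for contrastive learning than for supervised learning.

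A distance-based rule has the same output distribution on all datasets in Theorem 4.3(b). Any rule may also sample uniformly when that gives the better bound. Combining the results above gives the rates in Section 1.

**Theorem 4.6.** *Assume (1). Let $\mathcal R_{\rm rand}$, $\mathcal R_{\rm dist}$ and $\mathcal R_{\rm all}$ be the worst-case expected regrets, over $\mathcal D(\kappa,N,L)$, of uniform sampling, the best distance-based rule and the best unrestricted rule. Then*

$$
\mathcal R_{\rm rand}\asymp\sqrt{\kappa/r},\qquad \mathcal R_{\rm all}\asymp\varepsilon(r,\kappa N),
$$

$$
\varepsilon(r,MN)\lesssim\mathcal R_{\rm dist}\lesssim(\log N)^{1/8}\,\varepsilon(r,MN).
$$

## 5. Conclusion

For single-negative InfoNCE on finitely many separated views, we determined the worst-case value of expected augmentation distances for subset selection, up to a factor $(\log N)^{1/8}$. They support a $1/r$ rate, but that rate begins polynomially later than it does with frequency-normalized similarities. Tight rates for low temperatures, for a prescribed neural architecture and for downstream accuracy remain open.

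## References

- Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D., and Zhang, Q. On sketching quadratic forms. *ITCS*, 2016.
- Ball, K. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory*, 1992.
- Bansal, N., Dadush, D., Garg, S., and Lovett, S. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.
- Carlson, C., Kolla, A., Srivastava, N., and Trevisan, L. Optimal lower bounds for sketching graph cuts. *SODA*, 2019.
- Carrell, A. M., Gong, A., Shetty, A., Dwivedi, R., and Mackey, L. Low-rank thinning. *ICML*, 2025.
- de Carli Silva, M., Harvey, N., and Sato, C. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 2016.
- Gross, D. and Nesme, V. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
- Hanneke, S., Moran, S., Shlimovich, A., and Yehudayoff, A. Data selection for ERMs. arXiv:2504.14572, 2025.
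- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Huang, W., Yi, M., and Zhao, X. Towards the generalization of contrastive self-supervised learning. arXiv:2111.00743, 2021.
- Inane, A. M., Haghifam, M., Dziugaite, G. K., and Mitliagkas, I. Towards faithful data selection: statistical limits and scalable algorithms. arXiv:2610.30442, 2026.
- Joshi, S. and Mirzasoleiman, B. Data-efficient contrastive self-supervised learning: most beneficial examples for supervised learning contribute the least. *ICML*, 2023.
- Karnin, Z. and Liberty, E. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Székely, G. and Rizzo, M. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference*, 2013.
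- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Zhai, R., Liu, B., Risteski, A., Kolter, Z., and Ravikumar, P. Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR*, 2024.
- Zhang, Y.-G., et al. Difficult examples hurt unsupervised contrastive learning: a theoretical perspective. arXiv:2501.01317, 2025.

## A. Proofs for Theorems 4.3 and 4.4

We use the datasets of Section 4.2 with independent uniform fine signs. Taking $C_0$ large makes $m$ larger than any required constant. We need three standard facts about independent uniform signs (see Vershynin, 2018).

- A sum of $k$ signs has mean absolute value in $[\sqrt{k/3},\sqrt k]$.
- **Talagrand's convex concentration.** A convex $\lambda$-Lipschitz function of the signs deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/\lambda^2}$, for an absolute $c>0$.
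- An $\ell\times m$ sign matrix $\Xi$ has $\mathbb E\|\Xi^\top\Xi-\ell I\|\lesssim\sqrt{\ell m}+m$.

### A.1. Comparing Two Encoders

For a vector $y$ indexed by cells, with entries in $\{0,\pm1\}$, define

$$
f_y(z,\sigma,\iota)=\begin{cases}\sigma y_z,&y_z\ne0,\\(-1)^\iota,&y_z=0.\end{cases}
$$

Multiplying by a fixed unit vector makes this an encoder in any dimension. Its mean on example $i$ is the linear form $U_i(y)=\sum_zy_z\rho_i(z)\xi_i(z)$. Put $\gamma=1-\log\cosh1<0.57$, and define the bilinear form

$$
B_S(y,y')=\mathbb E_{i\in S}\,U_i(y)U_i(y')-\gamma\,\mathbb E_{i\in S}U_i(y)\;\mathbb E_{i\in S}U_i(y').
$$

For $f_1,f_2,f^-\in\{\pm1\}$, we have

$$
\log\big(1+e^{f_1f^--f_1f_2}\big)=\log2+\frac{f_1f^--f_1f_2}2+\frac{1-f_2f^-}2\log\cosh1 .
$$

Taking expectations gives

$$
\mathcal L_S(f_y)=\log2+\tfrac12\log\cosh1-\tfrac12B_S(y,y). \tag{2}
$$

If $y$ and $y'$ have disjoint supports, then $\mathcal L_S(f_{y-y'})-\mathcal L_S(f_{y+y'})=2B_S(y,y')$. For such pairs,

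$$
B_S(y,y')\le0\quad\Longrightarrow\quad\operatorname{reg}(S)\ge2B_V(y,y'). \tag{3}
$$

**Subsets with too many active examples.** Suppose a fraction $\theta_S\ge2\theta$ of $S$ is active. For $y=e_{\omega_1}$ and $y'=-e_{\omega_2}$,

$$
B_S(y,y')=\frac{1-\gamma}{64}\cdot\frac{2\theta-\theta_S}{1-2\theta}\le0 .
$$

The same formula holds for $V$, with $\theta_V=\theta$. By (3), on every $D_j$,

$$
\operatorname{reg}(S)\ge\theta/80. \tag{4}
$$

**General subsets.** For $j\in[H]$, $s\in\{\pm1\}^p$, $b\in[q]$ and $v\in[m]$, let

$$
X(j,s,b,v)=\sum_{k,t}s_k\,w_j(t)\,\xi_{(k,b,t),v}.
$$

For an array $\tau$ of signs with the same indices, let $G(\tau)=\operatorname{avg}\,(-\tau X)_+$. Here $\operatorname{avg}$ is the uniform average over $(j,s,b,v)$.

Let $y^s$ equal $s$ on the heavy cells and $0$ elsewhere. Since $w_j$ has sum zero, on $D_j$ we have $\mathbb E_{i\in V}U_i(y^s)=0$, and so

$$
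B_V(y^s,e_{[b,v]})=\frac{X(j,s,b,v)}{16mn}. \tag{5}
$$

Let $\tau^S(j,s,b,v)$ be the sign of $B_S(y^s,e_{[b,v]})$ on $D_j$, with $\operatorname{sign}0=1$. For fixed $j$ and $s$, set $y'_{[b,v]}=-\tau^S$ where $\tau^SX<0$, and set all other entries to $0$. Then $B_S(y^s,y')\le0$. Applying (3) and (5), and averaging over $j$ and $s$, gives

$$
\frac1H\sum_j\operatorname{reg}_{D_j}(S)\ge\frac q{8n}\,G(\tau^S). \tag{6}
$$

### A.2. A Small Subset Cannot Predict the Signs

**Lemma A.1.** *Fix a set $A$ of at most $n_A/100$ active examples. Consider a list of $K$ arrays $\tau$, determined by the fine signs of the examples in $A$. Each satisfies $\mathbb E\,G(\tau)\ge0.18\sqrt{p\ell}$. With probability at least $1-2(K+1)e^{-c_0pHqm}$, all of them satisfy $G(\tau)\ge0.1\sqrt{p\ell}$. Here $c_0\in(0,1)$ is an absolute constant.*

*Proof.* Write $X=X_1+X_2$, where $X_1$ collects the terms from $A$. Then $G(\tau)\ge G_2-G_1$, where

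$$
G_1=\operatorname{avg}|X_1|,\qquad G_2=\operatorname{avg}\,(-\tau X_2)_+.
$$

Let $\eta_b$ be the fraction of the $p\ell$ active examples with index $b$ that lie in $A$. The average of the $\eta_b$ is at most $0.01$, so

$$
\mathbb E\,G_1\le\operatorname{avg}\sqrt{\eta_bp\ell}\le0.1\sqrt{p\ell}.
$$

Condition on the signs in $A$. This fixes $\tau$, and $X_2$ remains a sum of independent uniform signs. The conditional mean of $G_2$ is therefore at least

$$
\tfrac12\operatorname{avg}\sqrt{(1-\eta_b)p\ell/3}\ \ge\ \frac{0.99}{2\sqrt3}\sqrt{p\ell}\ \ge\ 0.28\sqrt{p\ell}.
$$

For an arbitrary real array $\xi$, averaging over $s$ and applying Bessel's inequality gives

$$
\operatorname{avg}X^2=\frac1{Hqm}\sum_{k,b,v}\sum_j\Big(\sum_tw_j(t)\xi_{(k,b,t),v}\Big)^2\le\frac{\ell}{Hqm}\|\xi\|_2^2 .
$$

Thus $G_1$, and $G_2$ for fixed $\tau$, are convex and $\sqrt{\ell/(Hqm)}$-Lipschitz in their respective signs. Each deviates from its (conditional) mean by more than $0.04\sqrt{p\ell}$ with probability at most $2e^{-c_0pHqm}$. A union bound completes the proof. ∎

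### A.3. Proof of Theorem 4.3

**Parts (a) and (b).** Put $c_1=c_0/10$. Suppose that

$$
\ell\le c_1Hm,\qquad T=\max\{6,\lceil200r/n_A\rceil\}. \tag{7}
$$

A subset of size at most $r$ with $\theta_S<2\theta$ has at most $2\theta r\le n_A/100$ active examples. Fix its active part $A$. Passive examples have $U_i(y^s)=U_i(e_{[b,v]})=0$, so

$$
|S|\,B_S(y^s,e_{[b,v]})=\sum_{i\in A}U_i(y^s)U_i(e_{[b,v]})-\frac\gamma{|S|}\sum_{i\in A}U_i(y^s)\sum_{i\in A}U_i(e_{[b,v]}).
$$

The right side is monotone in $|S|$. Each entry of $\tau^S$ therefore changes at most once as passive examples are added. Hence $A$ gives rise to at most $H2^pqm+1$ arrays, all determined by the fine signs in $A$.

Apply Lemma A.1 to every possible $A$. Since $n_A\le c_1pHqm$ and $m$ is large, the total failure probability is at most

$$
2^{n_A+1}(H2^pqm+2)\,e^{-c_0pHqm}<1.
$$

Fix fine signs for which there is no failure. We have $q\sqrt{p\ell}/n=\theta\sqrt{q/n_A}$ and $q\le n_A$. So (4) and (6) show that *every* nonempty subset of size at most $r$ satisfies

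$$
\frac1H\sum_j\operatorname{reg}_{D_j}(S)\ge\frac\theta{80}\sqrt{\frac q{n_A}}\asymp\min\Big\{1,\frac{n_A}r\Big\}\sqrt{\frac\kappa{n_A}}. \tag{8}
$$

It remains to choose the parameters. Let $\bar H=1$ in part (a) and $\bar H=H_*$ in part (b). Then $q^2\bar Hm$ is of order $\kappa N$ and $MN$, respectively. Put $r'=\min\{r,q^2\bar Hm\}$, and note that $r'\ge q$.

- If $r'\le qm$, take $p=H=1$. Let $\ell$ be the largest power of two not exceeding $\max\{2,c_1r'/q\}$.
- Otherwise, take $p=\min\{q,\lfloor r'/(qm)\rfloor\}$ and $H=\lfloor r'/(pqm)\rfloor$. Let $\ell$ be the largest power of two not exceeding $c_1Hm$.

In both cases $1\le H\le\bar H$, $H<\ell\le c_1Hm$, and $n_A\asymp r'$. Now (8) and Lemma 4.2 give (a) and (b).

**Part (c).** Take $p=H=1$ and $T=6$, and a power of two $\ell$ with $100r\le q\ell\le200r$. For each fixed $S$ of size $r$, (6) and the expectation bound in Lemma A.1 give $\mathbb E_\xi\operatorname{reg}(S)\gtrsim\sqrt{\kappa/r}$. Average over $S$, and fix signs for which this average is at least its expectation. ∎

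### A.4. Proof of Theorem 4.4

Take $p=1$ and $T=6$. Let $\ell$ be the smallest power of two that is at least $\max\{100r/q,C_1\}$, where $C_1$ is a large constant, and let $H=\lceil\ell/(c_1m)\rceil$. Since $qmH_*\asymp MN/\kappa$, choosing $c$ small and $C_0$ large ensures $H\le H_*$ and $H<\ell$.

Let $y$ be the indicator of the heavy cell, and define

$$
\mathcal F=\{f_{y+y'}:\ y'\text{ is }\pm1\text{ on fine cells and }0\text{ elsewhere}\}.
$$

Write the output on $D_j$ as $f^S=f_{y+\tau_j}$, and set $\tau(j,s,\cdot)=s\tau_j$ for $s=\pm1$. This array is determined by the fine signs in $S$. Apply Lemma A.1 to each of the at most $2^{6n_A}$ subsets of size at most $r$. With probability greater than $1/2$, all of them have $G(\tau)\ge0.1\sqrt\ell$.

Next we control the quadratic term in (2). Let $\Xi_b$ be the $\ell\times m$ matrix of fine signs with index $b$. Every $y'$ in the definition of $\mathcal F$ satisfies $|B_V(y',y')-\theta/(16m)|\le Q$, where

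$$
Q=\frac1{16mn}\sum_b\|\Xi_b^\top\Xi_b-\ell I\|+\Big(\frac1{4mn}\sum_{b,v}\Big|\sum_t\xi_{(1,b,t),v}\Big|\Big)^2 .
$$

Apply Markov's inequality to the two sums. With probability at least $1/2$, we get $Q\lesssim\ell^{-1/2}(m^{-1/2}+\ell^{-1/2})$. Fix signs for which both events hold.

On $D_j$, compare $\tau_j$ with $y'=\operatorname{sign}X(j,1,\cdot)$. By (2) and (5), the excess loss averaged over $j$ is at least

$$
\frac q{8n}G(\tau)-Q\ge\frac1{480\sqrt\ell}-Q\gtrsim\frac1{\sqrt\ell}\asymp\sqrt{\frac\kappa r},
$$

because $m$ and $\ell$ are large. ∎

## B. Proofs for Proposition 4.1 and Theorem 4.5

For a bounded symmetric set $Z$, let $\operatorname{rad}(Z)=\sup_{z\in Z}\|z\|$ and $\mathsf w(Z)=\mathbb E\sup_{z\in Z}\langle z,g\rangle$, where $g$ is standard Gaussian. Note that $\operatorname{rad}(Z)\lesssim\mathsf w(Z)$. We use the following results. The last three can be found in Vershynin (2018).

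- **Gram–Schmidt walk** (Bansal et al., 2018). Given vectors $v_j$ of norm at most $1$, a randomized algorithm finds signs $\sigma_j$ such that $Y=\sum_j\sigma_jv_j$ satisfies $\mathbb E\,e^{\langle z,Y\rangle}\le e^{20\|z\|^2}$ for all $z$.
- **Talagrand's comparison.** Any such $Y$ satisfies $\mathbb E\sup_{z\in Z}\langle z,Y\rangle\lesssim\mathsf w(Z)$.
- **Chevet's inequality.** The set $\{z\otimes z':z\in Z,\,z'\in Z'\}$ has width $\lesssim\mathsf w(Z)\operatorname{rad}(Z')+\operatorname{rad}(Z)\mathsf w(Z')$.
- **Grothendieck's inequality.** For a real matrix $W$ and vectors $v_x,v'_{x'}$ of norm at most $1$,
$$
\Big|\sum_{x,x'}W_{xx'}\langle v_x,v'_{x'}\rangle\Big|\le2\max_{\|y\|_\infty,\|y'\|_\infty\le1}y^\top Wy'.
$$

### B.1. Halving

**Lemma B.1.** *Given vectors $v_1,\dots,v_n$ of norm at most $1$, one can sample a nonempty $S$ with $|S|\le r$ such that, for every bounded symmetric $Z$,*

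$$
\mathbb E\sup_{z\in Z}\big\langle z,\ \mathbb E_{i\in S}v_i-\mathbb E_{i\in V}v_i\big\rangle\lesssim\frac{\mathsf w(Z)}r .
$$

*The distribution of $S$ does not depend on $Z$.*

*Proof.* Suppose $k>r$ vectors remain. If $k$ is odd, discard one, which moves the average by at most $2/k$ in norm. Pair the others and run the walk on their half-differences. Keep the first or second member of each pair according to its sign.

This moves the average by $Y/\lfloor k/2\rfloor$. By Talagrand's comparison, the round contributes $\lesssim\mathsf w(Z)/k$. The values of $k$ exceed $r$ and at least halve each round, so their reciprocals sum to at most $2/r$. ∎

### B.2. Proof of Proposition 4.1

**The loss.** Let $W_S=\mathbb E_{i\in S}\,a_i\otimes a_i$ and $h(t)=\log(1+e^t)$. The loss is the integral of $h(\langle f(x_1),f(x^-)-f(x_2)\rangle)$ against $W_S\otimes\mu_S$. Taking $y'\equiv1$ in the definition of $\Delta$ gives $\|\mu_S-\mu\|_1\le\Delta(S)$. So replacing $\mu_S$ by $\mu$ costs at most $h(2)\Delta(S)$.

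The function $h$ is analytic in the complex disc $|t|<\pi$. Its Taylor coefficients therefore satisfy $\sum_k|h_k|2^k<\infty$. For fixed $x^-$, the integrand is

$$
\sum_kh_k\big\langle f(x_1)^{\otimes k},\,(f(x^-)-f(x_2))^{\otimes k}\big\rangle .
$$

By Grothendieck's inequality, replacing $W_S$ by $W_V$ costs at most $2\sum_k|h_k|2^k\,\Delta(S)$.

**Random subsets.** The quantity $\Delta(S)$ is a convex function of $\sum_{i\in S}a_i\otimes a_i$. We may therefore bound its mean using $r$ independent draws (Hoeffding, 1963; Gross & Nesme, 2010). Write

$$
u_i(y)u_i(y')=u_i\big(\tfrac{y+y'}2\big)^2-u_i\big(\tfrac{y-y'}2\big)^2 .
$$

The square is $2$-Lipschitz on $[-1,1]$ and vanishes at $0$. Symmetrization and contraction (Ledoux & Talagrand, 1991), followed by Cauchy–Schwarz, give

$$
\mathbb E\Delta(S)\lesssim\frac1r\,\mathbb E\sum_x\Big|\sum_{i\in S}\sigma_ia_i(x)\Big|\le\frac1r\Big(\mathbb E\sum_{i\in S}\sum_x\frac{a_i(x)^2}{\mu(x)}\Big)^{1/2}\le\sqrt{\frac\kappa r},
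$$

where the $\sigma_i$ are independent uniform signs.

**Unrestricted selection.** Let $\varphi_i=a_i/\sqrt\mu$. Then $\|\varphi_i\|_2^2\le\kappa$ and $u_i(y)=\langle\varphi_i,\sqrt\mu\,y\rangle$, with $\|\sqrt\mu\,y\|_2\le1$. Apply Lemma B.1 to the vectors $\varphi_i\otimes\varphi_i/\kappa$. By Chevet's inequality the test set has width $\lesssim\sqrt N$, so $\mathbb E\Delta(S)\lesssim\kappa\sqrt N/r$. ∎

### B.3. Proof of Theorem 4.5

**Step 1: the energy norm.** We have $\|x\|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t\|x\|^2})t^{-3/2}dt$. Hence, for $z$ with sum zero,

$$
\|z\|_E^2=\frac1{2\sqrt\pi}\int_0^\infty z^\top K_tz\;t^{-3/2}\,dt,\qquad K_t(x,x')=e^{-t\|x-x'\|^2}.
$$

Every $K_t$ is positive semidefinite. For $t\ge L^2\log(2N)$, its off-diagonal entries are at most $1/(2N)$, so $K_t\succeq I/2$. Therefore

$$
\|z\|_2^2\le\Lambda\|z\|_E^2,\qquad\Lambda=4L\sqrt{\log(2N)}. \tag{9}
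$$

In particular, $\langle\cdot,\cdot\rangle_E$ is an inner product. If $\mathcal U=\{0\}$, all the $a_i$ are equal and there is nothing to prove. From now on, $\mathcal U$ is nonzero and carries this inner product.

**Step 2: the design.** We can write $\psi_i=\sum_xa_i(x)(e_x-\mu)$. Since the views have diameter at most $1$, $\|e_x-\mu\|_E^2\le2$.

For any $\pi$, the matrix with rows $\sqrt{\pi_i}\,\psi_i$ is thus a product of two matrices. The first has entries $\sqrt{\pi_i}\,a_i(x)/\sqrt{\mu(x)}$, and the second has rows $\sqrt{\mu(x)}\,(e_x-\mu)$. Their Hilbert–Schmidt norms are at most $\sqrt\kappa$ and $\sqrt2$. The nuclear norm of the product is therefore bounded:

$$
\operatorname{tr}\Sigma_\pi^{1/2}\le\sqrt{2\kappa}.
$$

The objective in Algorithm 1 is upper semicontinuous, and it is finite at the uniform distribution. So it has a maximizer $\pi$, at which $\Sigma=\Sigma_\pi$ is invertible. Its partial derivative in $\pi_i$ there is

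$$
\frac{\|\alpha_i\|^2}{\operatorname{tr}\Sigma^{1/2}}+\frac{\|\beta_i\|^2}{\dim\mathcal U}.
$$

At a maximizer, each partial derivative is at most their $\pi$-average, which is $2$. Thus, for every $i$,

$$
\|\alpha_i\|^2\le3\sqrt\kappa,\qquad\|\beta_i\|^2\le2N. \tag{10}
$$

**Step 3: the test set.** Write $u_i(y)=\mathbb E_\mu y+\tilde u_i(y)$, where $\tilde u_i(y)=\sum_x\psi_i(x)y(x)$. Let $\hat y\in\mathcal U$ represent the functional $z\mapsto\sum_xz(x)y(x)$ on $\mathcal U$, and put $\zeta_y=\Sigma^{1/2}\hat y$. Then

$$
\tilde u_i(y)=\langle\beta_i,\zeta_y\rangle,\qquad\|\zeta_y\|^2=\sum_i\pi_i\tilde u_i(y)^2.
$$

Let $Z=\{\zeta_y:\|y\|_\infty\le1\}$. From $|\tilde u_i(y)|\le2$ and (9), every $\zeta\in Z$ satisfies

$$
\|\zeta\|\le2,\qquad\|\Sigma^{-1/2}\zeta\|^2\le\Lambda N. \tag{11}
$$

As a map from $L^2(\mu)$, $y\mapsto\zeta_y$ has squared Hilbert–Schmidt norm $\sum_i\pi_i\sum_x\psi_i(x)^2/\mu(x)\le\kappa$. The set $Z$ lies in the image of the unit ball. Hence, for every linear map $A$,

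$$
\mathsf w(AZ)\le\|A\|\sqrt\kappa. \tag{12}
$$

Apply Lemma B.1 with test vectors supported on the family $(\beta_i)$. By (10) and (12),

$$
\mathbb E\|\mu_S-\mu\|_1\lesssim\sqrt{\kappa N}/r .
$$

This is the second claim of the theorem.

Define $\tilde\Delta(S)$ as $\Delta(S)$ with $\tilde u$ in place of $u$. Then $\Delta(S)\le\tilde\Delta(S)+2\|\mu_S-\mu\|_1$. The family $(\beta_i\otimes\beta_i)$, together with Chevet's inequality, gives

$$
\mathbb E\tilde\Delta(S)\lesssim N\sqrt\kappa/r. \tag{13}
$$

**Step 4: splitting the spectrum.** Let $P_0$ project onto the eigenspaces of $\Lambda N\Sigma$ with eigenvalue at least $1$. For $s\ge1$, let $P_s$ project onto those with eigenvalue in $[4^{-s},4^{1-s})$. Let $P_{\ge s}=\sum_{t\ge s}P_t$. By (11) and these definitions, for all $s\ge0$,

$$
\operatorname{rad}(P_{\ge s}Z)\le2^{1-s},\qquad\|\Sigma^{-1/4}P_s\|\le2^{s/2}(\Lambda N)^{1/4}. \tag{14}
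$$

Expand a product into pairs of spectral blocks, and group the pairs by their smaller index:

$$
\langle\beta_i,\zeta\rangle\langle\beta_i,\zeta'\rangle=\sum_{s\ge0}\Big\langle\alpha_i\otimes\beta_i,\ \ \Sigma^{-1/4}P_s\zeta\otimes P_{\ge s}\zeta'+\Sigma^{-1/4}P_s\zeta'\otimes P_{\ge s+1}\zeta\Big\rangle .
$$

By Chevet's inequality, (12) and (14), the test vectors at level $s$ form a set of width

$$
\lesssim2^{s/2}(\Lambda N)^{1/4}\cdot2^{-s}\sqrt\kappa .
$$

These widths sum to $\lesssim(\Lambda N)^{1/4}\sqrt\kappa$. By (10), $\|\alpha_i\otimes\beta_i\|\lesssim\kappa^{1/4}\sqrt N$. Lemma B.1 now gives

$$
\mathbb E\tilde\Delta(S)\lesssim\frac{(\kappa\Lambda N)^{1/4}\sqrt{\kappa N}}r\lesssim(\log N)^{1/8}\,\frac{\sqrt{\kappa N\sqrt{\kappa NL}}}r. \tag{15}
$$

Taking the smaller of (13) and (15) proves the first claim. ∎
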